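# Routability-Driven Placement of Ordered Rows with Free Sites: Tight Bounds on Channel Capacity Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the allocation of white-space in a standard-cell layout under routing capacity constraints. The row of each cell, the order within each row and the assignment of nets to channels are given, and all rows may move at once. A placement is *routable* if the number of nets crossing each point of a channel is at most the capacity there. Suppose that a routable placement exists and that the movable pins of each channel lie in at most $h$ rows. In time polynomial in the netlist size and the number of sites, we find (i) a placement that stays within $h$ times every capacity, and (ii) for fixed $h$, a placement that stays within $2h-1$ times every capacity and has no more wirelength than the best routable placement. For every fixed $h\ge2$, both factors are best possible unless P = NP. Below the factor $2h-1$, approximating wirelength within any constant is NP-hard. When $h$ is part of the input, we obtain (ii) with factor $O(h\log h)$.

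## 1 Introduction

Placement with a fixed cell order is one of the few steps of physical design that can be solved exactly. Kahng, Tucker and Zelikovsky [12] gave optimal algorithms for a single row with free sites, and Brenner and Vygen [6] refined them. Wirelength can also be minimized over all rows at once by minimum-cost flow [20, 19]. However, free sites are left in a layout to make it routable, and an algorithm that sees only wirelength may remove them from the places where the router needs them. The paper [12] therefore ends by asking for routability-driven objectives that can still be optimized efficiently.

For a *single* channel, the density can be minimized exactly by shifting the ordered components on its two sides [7, 11, 9]. For river routing, where wires may not cross, routability is a system of difference constraints [15]. In a full layout, wires cross and each row borders two channels, so the channels cannot be treated separately. Here white-space is allocated by heuristics (e.g., [21, 16]), and we know of no earlier worst-case guarantee on both congestion and wirelength.

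This paper addresses the full layout. Our problem departs from that of [12] in two ways: (i) every row is movable, and (ii) every channel has a capacity at every position. Its difficulty is governed by the *reach* $h$, the largest number of rows that hold movable pins of one channel. A single movable row has $h=1$. A classical channel-routed layout, with nets broken at feedthrough cells, has $h=2$. Larger values arise when several rows share over-the-cell tracks.

We prove the following. The algorithmic guarantees apply whenever a routable placement exists.

- A greedy algorithm stays within $h$ times every capacity.
- For fixed $h$, a linear programming algorithm stays within $2h-1$ times every capacity and loses nothing in wirelength. Neither factor depends on the number of rows, the amount of white-space, the cell widths or the net sizes.
- For unrestricted $h$, precedence constraints between pins give factor $O(h\log h)$, again with no loss in wirelength.
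- For every fixed $h\ge2$, any factor below $h$ is NP-hard to achieve. For any factor below $2h-1$, wirelength is NP-hard to approximate within any constant. When $h=2$, the latter result uses some channels whose two rows are not adjacent.

Section 2 states the problem, and Section 3 gives a way to bound the load of a channel. Sections 4, 5 and 6 present the three algorithms. Section 7 proves the lower bounds, and Section 8 lists open questions.

## 2 Notation and Problem Statement

**The Routable Rows Problem.** We are given $n$ cells in rows of $k$ sites, with a prescribed order in each row, and a netlist with $m$ pins. We seek a routable placement of minimum wirelength. The terms are defined as follows.

- Cell $C_i$ has an integer width $w_i\ge1$ and a *range* $S_i$, a nonempty interval of integers in $[0,k-w_i]$.
- A *placement* gives each cell a position $p_i\in S_i$, with $p_i+w_i\le p_j$ whenever $C_j$ is the next cell in the row of $C_i$.
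- A *movable pin* $u$ on $C_i$ has an integer offset $o_u\in[0,w_i]$ and position $x(u)=p_i+o_u$. A *fixed pin* has a given integer position in $[0,k]$. The *nets* partition the pins. Several pins may share a position.
- The movable pins of a row are ordered by cell and then by offset, with ties broken arbitrarily. In every placement, positions are nondecreasing in this order.
- For $0\le t<k$, *gap* $t$ lies between coordinates $t$ and $t+1$. Pin $u$ is *left* of the gap if $x(u)\le t$, and *right* of it otherwise. A net *crosses* the gap if it has pins on both sides.
- The *span* of a net is the number of gaps it crosses. As in [12], the *wirelength* is the sum of the spans.
- A *channel* $H$ is a set of nets with an integer *capacity* $c_H(t)\ge0$ at each gap. Each net is in at most one channel. The *load* of $H$ at gap $t$ is the number of its nets that cross the gap.
- The layout has *reach* $h\ge1$ if the movable pins of each channel lie in at most $h$ rows.
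- For $\lambda\ge1$, a placement is *$\lambda$-routable* if every load is at most $\lambda$ times the corresponding capacity. *Routable* means 1-routable.
- $OPT$ is the least wirelength of a routable placement, or $\infty$ if there is none.

Thus routability refers to the demand for horizontal tracks; vertical constraints of detailed routing are not modeled. As in the site-by-site dynamic program of [12], running times may depend polynomially on $k$.

## 3 Load of a Channel State

Fix a channel $H$ and a gap $t$, and write $c=c_H(t)$. A *state* is a set $X$ of pins of $H$ that consists of the fixed pins left of the gap and, in each row, a prefix of the movable pins of $H$. The state *splits* a net that has pins both inside and outside $X$. Let $load(X)$ be the number of nets of $H$ that it splits, and call $X$ *good* if $load(X)\le c$. In any placement, the pins of $H$ left of the gap form a state, and its load is the load of the channel. There are at most $(m+1)^h$ states.

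Let $A(X)$ contain the last movable pin of $H$ inside $X$ from each row that has one. Let $B(X)$ contain the first movable pin of $H$ outside $X$ from each row that has one. Each set has at most $h$ elements.

A state $Y$ *separates* the pair $(a,b)$ if $a\in Y$ and $b\notin Y$. A nonempty family of good states *covers* $X$ if

1. each $a\in A(X)$ lies in some member of the family,
2. each $b\in B(X)$ lies outside some member, and
3. each $(a,b)\in A(X)\times B(X)$ is separated by some member.

If $A(X)$ and $B(X)$ are both nonempty, the third condition implies the other two.

**Lemma 1** *If $r$ good states cover $X$, then $load(X)\le rc$.*

**Proof.** Consider a net with pins $u\in X$ and $v\notin X$. If $u$ is fixed, every state contains it. Otherwise its row has a pin $a\in A(X)$, and every state containing $a$ contains $u$. Likewise, either every state omits $v$, or the row of $v$ has a pin $b\in B(X)$ and every state omitting $b$ omits $v$. In all four cases some member of the family contains $u$ and omits $v$. Each member splits at most $c$ nets. □

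## 4 Pushing Algorithm

We first ignore wirelength. The Pushing Algorithm starts from the leftmost placement and moves a cell only when every routable placement requires it. This is bound propagation of the kind used for max-closed constraints [10].

**Pushing Algorithm**

```
1. Set p_i = min S_i for every cell, and apply PUSH
2. While some channel H has load above h * c_H(t) at some gap t:
     let X be the current state of H at t
     if A(X) is empty, stop with "not routable"
     charge each net split by X to one pin of A(X):
        if the net has a movable pin in X, use the row of such a pin
        otherwise use any pin of A(X)
     let a be a pin of largest charge
     move the cell of a right until x(a) = t + 1, and apply PUSH
3. Output the placement

Procedure PUSH
   Scan each row from the left; for consecutive cells C_i, C_j
     set p_j = max(p_j, p_i + w_i)
   If some cell is out of its range, stop with "not routable"
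```

**Theorem 1** *For every reach $h$, the Pushing Algorithm runs in polynomial time. It returns an $h$-routable placement or correctly reports that no routable placement exists.*

**Proof.** We show that every routable placement $Q$ satisfies $q_i\ge p_i$ for all $i$ throughout the run. This holds initially, and PUSH preserves it.

Consider an iteration of Step 2. Every pin now right of gap $t$ is also right of it in $Q$. If $A(X)$ is empty, each split net has a fixed pin on the left. All these nets then cross the gap in $Q$, so $Q$ cannot exist.

Otherwise more than $c_H(t)$ nets are charged to $a$. Each has a pin in $X$ that is fixed or comes no later than $a$ in its row. If $a$ were left of the gap in $Q$, all these nets would cross it in $Q$. Hence $x(a)\ge t+1$ in $Q$, and the move preserves the inequality.

It follows that every report of "not routable" is correct. Each iteration increases $\sum_i p_i$, so there are at most $nk$ iterations. □

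## 5 Exploiting Convexity

To control wirelength, we let each channel take a convex combination of good states at each gap. We round all cells with one common threshold, a standard method for cut objectives [4]. The rounded state need not occur in the combination. The following lemma shows that its load is nevertheless small.

**Lemma 2** *Let $z$ be a convex combination of indicator vectors of good states, and let $0<\theta\le1$. Then $X=\{u:z_u\ge\theta\}$ is a state, and $load(X)\le(2h-1)c$.*

**Proof.** The vector $z$ is nonincreasing along each row and has the prescribed value on each fixed pin. So $X$ is a state. Write $A=A(X)$ and $B=B(X)$.

Each $a\in A$ has $z_a>0$, so it lies in a good state. Each $b\in B$ has $z_b<1$, so it lies outside a good state. If $A$ or $B$ is empty, at most $h$ good states therefore cover $X$.

Otherwise, restrict all vectors to the at most $2h$ coordinates in $A\cup B$, and identify two vectors if they differ by a multiple of the all-ones vector. The quotient space has dimension at most $2h-1$. By Carathéodory's theorem for cones, the image of $z$ is a nonnegative combination of the images of at most $2h-1$ good states.

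For $a\in A$ and $b\in B$, the linear function $y\mapsto y_a-y_b$ is well defined on the quotient. It is positive at $z$, because $z_a\ge\theta>z_b$. Hence it is positive at one of the chosen states, and that state separates $(a,b)$. The chosen states cover $X$, and Lemma 1 applies. □

The linear program has a variable $z_{i,t}$ for the statement "$p_i\le t$". We fix $z_{i,t}=0$ for $t<\min S_i$ and $z_{i,t}=1$ for $t\ge\max S_i$. For all integers $t$ we require

$$z_{i,t}\le z_{i,t+1},\qquad z_{j,t+w_i}\le z_{i,t}\quad\text{if $C_j$ is the next cell after $C_i$}. \tag{1}$$

For a pin $u$ on $C_i$, put $z_u(t)=z_{i,t-o_u}$. For a fixed pin, put $z_u(t)=1$ if $x(u)\le t$ and $z_u(t)=0$ otherwise. For each channel $H$ and gap $t$ we require

$$(z_u(t))_{u\text{ a pin of }H}\ \text{ is a convex combination of good states of $H$ at $t$}. \tag{2}$$

The objective is to minimize

$$\sum_{N}\sum_{t=0}^{k-1}\Big(\max_{u\in N}z_u(t)-\min_{u\in N}z_u(t)\Big). \tag{3}$$

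We use one multiplier per good state in (2), and one variable per maximum and minimum in (3). For fixed $h$ this is a linear program of polynomial size.

**Threshold Algorithm**

```
1. Minimize (3) subject to (1) and (2);
   if the program is infeasible, stop with "not routable"
2. For each positive value theta among the z_{i,t},
   form the placement P(theta) with p_i = min{t : z_{i,t} >= theta}
3. Output a placement P(theta) of least wirelength
```

**Theorem 2** *For fixed reach $h$, the Threshold Algorithm runs in polynomial time. It returns a $(2h-1)$-routable placement of wirelength at most $OPT$, or correctly reports that no routable placement exists.*

**Proof.** A routable placement gives a feasible 0-1 solution whose value (3) is its wirelength. So the optimum of the program is at most $OPT$.

For every $\theta\in(0,1]$, the constraints (1) make $P(\theta)$ a placement. Pin $u$ is left of gap $t$ in $P(\theta)$ exactly when $z_u(t)\ge\theta$. By (2) and Lemma 2, every $P(\theta)$ is $(2h-1)$-routable.

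Net $N$ crosses gap $t$ exactly when $\min_{u\in N}z_u(t)<\theta\le\max_{u\in N}z_u(t)$. Thus for uniformly random $\theta$, the expected wirelength of $P(\theta)$ equals (3). Step 2 lists all the distinct placements $P(\theta)$, and the best is no worse than the average. □

For $h=1$ the algorithm is exact. In a classical layout, this case allows all the odd rows to move together while the pins of the even rows are fixed. The proof also permits arbitrary nonnegative net weights in the wirelength.

## 6 Precedence Algorithm

The size of (2) is exponential in $h$. We now keep only its consequences for single pins and pairs of pins.

These can be found by minimum cuts, using Lawler's representation of nets [14]. Take a node for each pin of $H$, and an infinite-capacity arc from each movable pin to the preceding pin of $H$ in its row. Give each net a unit-capacity arc, with infinite-capacity arcs from its pins to the tail and from the head to its pins. Merge the pins that must be in the state into the source, and those that must be outside it into the sink. The minimum cut value is the least load of such a state.

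**Precedence Algorithm**

```
1. For each channel H and gap t:
     if there is no good state, stop with "not routable"
     for all movable pins u, v of H:
       if no good state contains u,       require z_u(t) = 0
       if no good state omits v,          require z_v(t) = 1
       if no good state separates (u,v),  require z_u(t) <= z_v(t)
2. Run the Threshold Algorithm with these constraints in place of (2)
```

Rounding preserves these constraints. Hence each state $X$ of the output is covered by the family of all good states. Choosing one state per pair gives $load(X)\le h^2c$; see [17] for related Carathéodory-type bounds on sublattices. We obtain a nearly linear bound by counting walks through the split nets in two ways. The lower count is a weighted relative of the pedestrian argument for the theorem of Graham and Kleitman [8].

**Lemma 3** *If $h\ge2$ and the good states cover $X$, then $load(X)\le18h\lceil\log_2h\rceil\,c$.*

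**Proof.** If $c=0$, use Lemma 1. So assume $c\ge1$, and put $\eta=1/(9c)$.

A split net with a fixed pin has another pin on the opposite side. As in Lemma 1, any nonempty family that meets the first two covering conditions splits this net. Such a family needs at most $2h$ members, so there are at most $2hc$ of these nets.

Let $W$ be the number of remaining split nets; only these are considered below. For each such net $N$ choose pins $u_N\in X$ and $v_N\notin X$. Let $a(N)\in A(X)$ and $b(N)\in B(X)$ be the pins in their respective rows.

*Walks.* Define a $W\times W$ matrix $U$. If $u_{N'}$ comes after $u_N$ in the same row, with $s$ chosen $u$-pins strictly between them, put $U(N,N')=\eta(1-\eta)^s$. All other entries are zero. Define $V$ in the same way from the pins $v_N$. All row and column sums of $U$ and $V$ are at most 1.

If $r$ chosen $u$-pins follow $u_N$, then $\sum_{N'}U(N,N')=1-(1-\eta)^r$. Summing a geometric series for each of the at most $h$ cell rows gives

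$$\sum_N\eta\Big(1-\sum_{N'}U(N,N')\Big)\le h, \tag{4}$$

and the same holds for $V$.

A *walk of order $j$* is a sequence of nets $N_1,\dots,N_{2j-1}$, possibly with repetitions, that has positive *weight*

$$\eta\,U(N_1,N_2)\,V(N_2,N_3)\cdots U(N_{2j-3},N_{2j-2})\,V(N_{2j-2},N_{2j-1}).$$

A walk of order 1 has weight $\eta$. The walk goes *from* $b(N_1)$ *to* $a(N_{2j-1})$.

*Lower count.* Start with the row vector whose entries all equal $\eta$, and multiply it alternately by $U$ and $V$. Its entries stay at most $\eta$, because column sums are at most 1. By (4), each multiplication lowers the sum of the entries by at most $h$. So the walks of order $j$ have total weight at least

$$\eta W-(2j-2)h. \tag{5}$$

*Upper count.* Let $\mu_j$ be the maximum, over $a\in A(X)$ and $b\in B(X)$, of the total weight of walks of order $j$ from $b$ to $a$. Put $\mu_0=1$.

Fix $a$, $b$ and a good state $Y$ that separates $(a,b)$. A walk from $b$ to $a$ determines the pin sequence

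$$v_{N_1},u_{N_1},\ u_{N_2},v_{N_2},\ v_{N_3},u_{N_3},\ \dots,\ v_{N_{2j-1}},u_{N_{2j-1}}.$$

This sequence starts outside $Y$ and ends inside $Y$. A step from one net to the next moves right along a row, so it cannot enter $Y$. Hence some $N_i$ is one of the at most $c$ nets split by $Y$. Fix such a net $N$ and an index $i$. We bound the total weight of the walks with $N_i=N$.

- Let $i=2l$. The nets before $N$ form a walk of order $l$ from $b$ to $a(N)$. The nets after $N$ form a walk of order $j-l$ from $b(N)$ to $a$. The two factors involving $N_i$ are each at most $\eta$, and one of them accounts for the leading $\eta$ of the second walk. The total is at most $\eta\mu_l\mu_{j-l}$.
- Let $i=2l+1$. If $l\ge1$, fix the preceding net $N'$ and argue as above. The factors up to $N$ contribute at most $\sum_{N'}\mu_l\,\eta\,V(N',N)\le\eta\mu_l$. If $l\le j-2$, fix the following net $N''$. The factors after $N$ contribute at most $\sum_{N''}U(N,N'')\,\mu_{j-1-l}\le\mu_{j-1-l}$. Since $\mu_0=1$, the two bounds also hold for $l=0$ and $l=j-1$, respectively. The total is at most $\eta\mu_l\mu_{j-1-l}$.

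Summing over $N$ and $i$, and using $c\eta=1/9$, we get

$$\mu_j\le\frac19\Big(\sum_{l=1}^{j-1}\mu_l\mu_{j-l}+\sum_{l=0}^{j-1}\mu_l\mu_{j-1-l}\Big).$$

Let $y_j=\sum_{l=1}^j2^l\mu_l$, with $y_0=0$. Then $y_j\le\frac19\big(y_{j-1}^2+2(1+y_{j-1})^2\big)$. By induction $y_j\le1$, so $\mu_j\le2^{-j}$. The walks of order $j$ therefore have total weight at most $h^22^{-j}$.

Take $j=\lceil\log_2h\rceil$ and compare with (5). This gives $\eta W\le(2j-1)h$, and so

$$load(X)\le9(2j-1)hc+2hc\le18jhc.\qquad\square$$

**Theorem 3** *The Precedence Algorithm runs in polynomial time even when the reach $h\ge2$ is part of the input. It returns a $\lambda$-routable placement of wirelength at most $OPT$, where $\lambda=\min\{h^2,\,18h\lceil\log_2h\rceil\}$, or correctly reports that no routable placement exists. For $h=2$ the placement is 3-routable.*

**Proof.** Step 1 uses polynomially many minimum cuts, and every routable placement satisfies the constraints it generates. The wirelength bound follows as in Theorem 2. The load bounds follow from Lemmas 1 and 3.

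For $h=2$, three good states clearly cover $X$ unless $A(X)=\{a_1,a_2\}$ and $B(X)=\{b_1,b_2\}$, indexed by row. In that case take a good state separating $(a_1,b_1)$. It contains $a_2$ or omits $b_2$, so it also separates $(a_2,b_1)$ or $(a_1,b_2)$. Two more states complete the cover. □

Suppose that each channel has constant capacity and no fixed pins. (Pins on cells with a one-point range are allowed.) Then Step 1 does not depend on $t$, and its constraints say that $x(v)\le x(u)$ for certain pairs of pins. These are difference constraints, like those that prevent overlap. The guarantee of Theorem 3 is then obtained by adding arcs to the usual minimum-cost flow formulation [20, 19].

## 7 Limits on Improving the Capacity Factors

In the layouts of this section, each cell has a *base position* and is placed there or one site to the right. Its *shift* is accordingly 0 or 1. A one-point range can prescribe the shift. We give all coordinates at shift 0. A two-pin net with both pins at coordinate $\xi$ crosses gap $\xi$ if the shifts of its cells differ, and crosses no gap otherwise.

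We begin with classical layouts.

**Theorem 4** *Deciding whether a routable placement exists is NP-complete, even if all capacities are 1, all nets have two pins, and there is one channel for each pair of adjacent rows, with movable pins only in those rows.*

**Proof.** Membership in NP is clear. By [13], 3SAT remains NP-complete when the formula comes with a drawing of the following kind. The variables are segments on one horizontal line, each clause is a horizontal segment joined to its variables by vertical legs, and nothing crosses. Scale the drawing so that distinct coordinates differ by at least 4.

Each variable becomes one wide cell, whose shift is its truth value. A leg at coordinate $\xi$ becomes a unit-width cell at $\xi$ in each row strictly between the variable and the clause. Starting with the variable cell, join consecutive cells of the leg by two parallel nets at $\xi$. Capacity 1 forces their shifts to agree.

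A clause with legs at $\xi_1<\xi_2<\xi_3$ becomes four cells occupying $[\xi_1-1,\xi_1]$, $[\xi_1,\xi_2]$, $[\xi_2,\xi_3]$ and $[\xi_3,\xi_3+1]$. Shorter clauses are analogous. Prescribe shift 0 for the first cell and shift 1 for the last. Exactly one junction $\xi_r$ then has a free site, and any junction can be chosen.

At each junction add two nets, both in the channel between the clause and the last cell of the leg. The first joins the two clause cells at $\xi_r$, so it crosses gap $\xi_r$ exactly when the free site is there. The second joins the last leg cell at $\xi_r$ to a fixed pin, located at $\xi_r+1$ for a positive literal and at $\xi_r$ for a negative one. It crosses gap $\xi_r$ exactly when the literal is false.

The free site must therefore be at a true literal. So the layout has a routable placement exactly when the formula is satisfiable. □

For these layouts, run the Pushing Algorithm with uniform capacities $0,1,2,\dots$ until it succeeds. This approximates the least possible maximum load within a factor 2. By Theorem 4, no smaller ratio is possible unless P = NP.

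For general $h$ we use an intermediate problem. A *bit system* has Boolean variables, some with prescribed values, together with gadgets and a cost.

- A *gadget* lists at most $h$ ordered pairs $(y,y')$ of bits and has a graph on the entries of these pairs. A bit may be listed more than once.
- An assignment is *valid* if it has the prescribed values and $y\ge y'$ for every listed pair.
- The *load* of a gadget is the number of its edges whose ends have different values.
- The *cost* is an explicitly listed sum of terms $y$ and $1-y$, with repetitions allowed.

**Lemma 4** *Fix $h\ge2$ and $1\le\lambda<2h-1$. A bit system with $G$ gadgets can be converted in polynomial time into a layout of reach $h$ with two-pin nets and unit capacities, in which the movable pins of each channel lie within $\max\{h,3\}$ consecutive rows. Moreover:*

*(i) a valid assignment with all loads at most 1 gives a routable placement whose wirelength is at most the cost plus $G$;*

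*(ii) a $\lambda$-routable placement gives a valid assignment with all loads at most $\lambda$, whose cost is at most the wirelength.*

**Proof.** Rows $1,\dots,h$ hold the gadgets. Row $h+2j$ holds a single cell, the *bus* of the $j$th bit, which extends across the layout. Its shift is the value of the bit, and is prescribed if that value is.

Give each gadget a coordinate $\xi$, with different gadgets at least $6h+4$ apart. Put $d_r=3(h+1-r)$. The $r$th pair $(y,y')$ becomes two cells in row $r$: one at $[\xi-d_r,\xi]$ for $y'$, and one at $[\xi,\xi+d_r+1]$ for $y$. They avoid overlap exactly when the shift of the first is at most that of the second. Each gadget edge becomes a net with pins at $\xi$ on the corresponding cells. All these nets form one channel.

Next we connect the two cells to their buses, at coordinates $\xi-d_r$ and $\xi+d_r$ respectively. At each of these coordinates, put a unit-width cell in every non-bus row strictly between row $r$ and the bus. Join consecutive cells of this column, including the gadget cell and the bus, by $2h-1$ parallel nets at that coordinate. Since $d_r$ drops by 3 from row to row, column cells cannot overlap other cells. Group the column nets into channels by the pair of rows they join. These two rows are adjacent or are separated by one bus row.

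For each cost term $y$ or $1-y$, take a new coordinate $\zeta$. Join the bus of $y$ at $\zeta$ to a fixed pin at $\zeta$ or $\zeta+1$, respectively. The span of this net is the value of the term. The cost nets of one bus form a channel, whose load never exceeds 1.

Since $\lambda<2h-1$, all shifts along a column agree in a $\lambda$-routable placement. Placements with this agreement correspond exactly to valid assignments. In such a placement, the column nets have span 0 and the gadget channel has the gadget's load at each gap $\xi$. The wirelength is the cost plus the sum of the gadget loads. Both claims follow. □

We reduce from Label Cover. An instance is a bipartite graph with a map $\pi_e:[q]\to[q]$ on each edge $e=(s,s')$, where $s$ is on the left. A labeling $\sigma$ of the vertices *satisfies* $e$ if $\pi_e(\sigma(s))=\sigma(s')$. By [1, 18], for every $\delta>0$ there is a $q$ for which it is NP-hard to distinguish the following cases:

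- YES: some labeling satisfies every edge.
- NO: every labeling satisfies at most a $\delta$ fraction of the edges.

We encode labels by the long code [3]. Decoding through few relevant coordinates, or through small sets that fix a function's value, follows [2, 5].

For each vertex $s$ and each $T\subseteq[q]$, introduce a bit $f_s(T)$. Prescribe $f_s(\emptyset)=0$ and $f_s([q])=1$. Using gadgets without edges, require

$$f_s(T)\ge f_s(T')\ \text{ for }T\supseteq T',\qquad f_{s'}(T)=f_s(\pi_e^{-1}(T))\ \text{ for }e=(s,s'). \tag{6}$$

In the YES case, a labeling $\sigma$ that satisfies every edge gives the *intended assignment*: $f_s(T)=1$ exactly when $\sigma(s)\in T$. It satisfies (6).

Let $f$ be a monotone Boolean function on the subsets of a set $J$. A *1-certificate* is a set $M$ with $f(M)=1$. A *0-certificate* is a set $Z$ with $f(J\setminus Z)=0$. By monotonicity, every 1-certificate meets every 0-certificate. Passing to the *dual* function $1-f(J\setminus T)$ exchanges the two kinds. Call a vertex $s$ *$K$-decodable* if $f_s$ has a certificate of each kind with at most $K$ elements.

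**Lemma 5** *Let $\delta=1/(3K^2)$. In the NO case, under any valid assignment, more than half of the edges have an end that is not $K$-decodable.*

**Proof.** Label each decodable left vertex by a random element of a smallest 1-certificate. Label each decodable right vertex by a random element of a smallest 0-certificate. Label the other vertices arbitrarily.

Suppose both ends of $e=(s,s')$ are decodable, with chosen certificates $M$ and $Z$. By (6), $\pi_e(M)$ is a 1-certificate of $f_{s'}$, so it meets $Z$. Thus $e$ is satisfied with probability at least $1/K^2$. If at least half of the edges were of this kind, some labeling would satisfy a fraction $1/(2K^2)>\delta$. □

It remains to obtain small certificates from small loads. A *zigzag* is a sequence of sets in which any two consecutive sets are nested, and each element changes its membership at most once. A function *alternates* on a zigzag if its values on consecutive sets differ.

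**Lemma 6** *Let $f$ be monotone on the subsets of $J$, and let $j\ge1$. Suppose all its certificates, of both kinds, have at least $2^{j-1}$ elements. Then for each $\beta\in\{0,1\}$, $f$ alternates on some zigzag $T_1,\dots,T_j$ with $f(T_1)=\beta$.*

**Proof.** No certificate is empty, so $f(\emptyset)=0$ and $f(J)=1$. This settles $j=1$. For $j\ge2$ we use induction, and by duality we may assume $\beta=1$.

Let $M$ be a smallest 1-certificate, and choose $M'\subset M$ with $|M'|=2^{j-2}$. For $T\subseteq J\setminus M$ define

$$g(T)=f\big(T\cup(M\setminus M')\big).$$

Every 1-certificate of $g$ has at least $|M'|$ elements, by the minimality of $|M|$. If $Z$ is a 0-certificate of $g$, then $Z\cup M'$ is a 0-certificate of $f$, so $|Z|\ge2^{j-2}$.

By induction, $g$ alternates on a zigzag $T'_1,\dots,T'_{j-1}$ with $g(T'_1)=0$. Put $T_1=T'_1\cup M$ and $T_{i+1}=T'_i\cup(M\setminus M')$. The first step removes exactly the elements of $M'$, and they never return. So this sequence is a zigzag. Since $f(T_1)=1$ and $f(T_{i+1})=g(T'_i)$, the function $f$ alternates on it. □

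**Theorem 5** *Fix $h\ge2$. Consider layouts of reach $h$ with two-pin nets and unit capacities, in which the movable pins of each channel lie within $\max\{h,3\}$ consecutive rows.*

*(a) For $1\le\lambda<h$, it is NP-hard to distinguish layouts that have a routable placement from layouts that have no $\lambda$-routable placement.*

*(b) For $1\le\lambda<2h-1$ and any constant $\rho\ge1$, it is NP-hard, given $L$, to distinguish layouts with $OPT\le L$ from layouts in which every $\lambda$-routable placement has wirelength above $\rho L$.*

**Proof.** In each part we first choose $K$ independently of $q$, and then take Label Cover with $\delta=1/(3K^2)$. Thus $q$ is a constant, and the bit systems have polynomial size. Lemma 4 converts them into layouts.

(a) Let $K=h-1$, and let the cost be zero. For each vertex $s$, each choice of distinct labels $j_1,\dots,j_h$, and each choice of sets $T_r\subseteq[q]\setminus\{j_r\}$, add a gadget with the pairs

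$$\big(f_s(T_r\cup\{j_r\}),\,f_s(T_r)\big),\qquad r=1,\dots,h.$$

Its edges join the two entries of each pair. The intended assignment is valid and has loads at most 1, since at most one $j_r$ equals $\sigma(s)$.

In a valid assignment with all loads below $h$, each $f_s$ depends on at most $h-1$ labels. The set of these labels is a certificate of both kinds. So every vertex is $K$-decodable, which Lemma 5 excludes in the NO case.

(b) Choose an integer $D>20\rho$, and put $K_0=2^{2h-1}$ and $K=K_0D^{K_0}$. For each vertex $s$ and each zigzag $T_1,\dots,T_{2h}$ with $T_{2r-1}\supseteq T_{2r}$ for all $r$, add a gadget with the pairs

$$\big(f_s(T_{2r-1}),\,f_s(T_{2r})\big),\qquad r=1,\dots,h.$$

Its $2h-1$ edges join the entries for consecutive sets of the zigzag. The intended assignment is valid and has loads at most 1, since $\sigma(s)$ changes its membership at most once.

Let $R$ be a random subset of $[q]$ that contains each label independently with probability $1/D$. Define

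$$\phi(f)=\Pr[f(R)=1]+\Pr[f([q]\setminus R)=0].$$

This quantity is unchanged by duality. Let $G$ be the total number of gadgets, $E$ the number of Label Cover edges, and $\Lambda=GD^q$. The cost is

$$\Lambda\sum_s\deg(s)\,\phi(f_s).$$

It is a sum of terms $y$ and $1-y$ with polynomially bounded integer multiplicities.

In the YES case the intended assignment has $\phi(f_s)=2/D$ for all $s$. By Lemma 4,

$$OPT\le4\Lambda E/D+G\le5\Lambda E/D=:L.$$

In the NO case, consider a valid assignment with all loads below $2h-1$. No $f_s$ alternates on a zigzag of $2h$ sets. Indeed, after reversing such a zigzag if necessary, its values would be $1,0,\dots,1,0$. Monotonicity would give $T_{2r-1}\supseteq T_{2r}$, and its gadget would have load $2h-1$. The absence of such zigzags passes to the dual of $f_s$, by complementing the sets. It also passes to the restriction of either function to the subsets of any $J\subseteq[q]$. By Lemma 6, each such restriction has a certificate with fewer than $K_0$ elements.

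We claim that $\phi(f_s)>1/2$ whenever $s$ is not $K$-decodable. By duality, assume that $f_s$ has no 0-certificate with at most $K$ elements. We construct $D^{K_0}$ disjoint 1-certificates, each with fewer than $K_0$ elements.

Suppose fewer have been found, and let $F$ be their union. The restriction of $f_s$ to the subsets of $[q]\setminus F$ has a certificate $Z$ with $|Z|<K_0$. If $Z$ were a 0-certificate of the restriction, then $F\cup Z$ would be a 0-certificate of $f_s$ with at most $K$ elements. So $Z$ is a further 1-certificate, disjoint from $F$.

The set $R$ contains each of these certificates with probability at least $D^{-K_0}$, and these events are independent. Hence $\Pr[f_s(R)=1]\ge1-1/e>1/2$, which proves the claim.

By Lemma 5, the degrees of the vertices that are not $K$-decodable sum to more than $E/2$. So the cost exceeds $\Lambda E/4>\rho L$. By Lemma 4, so does the wirelength of every $\lambda$-routable placement. □

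## 8 Summary of Results and Future Directions

Table 1 collects the results for fixed reach. The first two rows follow from Theorems 1 and 5, and the last from Theorem 2.

| Capacity factor | Finding a $\lambda$-routable placement | Wirelength |
|---|---|---|
| $1\le\lambda<h$ | NP-hard | not applicable |
| $h\le\lambda<2h-1$ | polynomial time | NP-hard within any constant times $OPT$ |
| $\lambda\ge2h-1$ | polynomial time | at most $OPT$, in polynomial time |

Table 1: The Routable Rows Problem for fixed $h\ge2$, when a routable placement exists.

Two questions remain open. First, when $h=2$, Theorem 5(b) uses nets that pass over one row. If every channel joins two adjacent rows, factor 2 is optimal for finding a placement and factor 3 suffices for wirelength at most $OPT$. We have not shown that 3 is necessary in that case. Second, we do not know whether the logarithm in Theorem 3 can be removed when $h$ is part of the input.

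All of our bounds concern the worst case, and we have not run experiments. The Precedence Algorithm is the natural one to test, since with constant capacities and all channel pins on cells it only adds arcs to an existing flow-based placer.
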